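\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\numberwithin{equation}{section}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\done}{\hfill$\blacksquare$\par\vspace{10pt}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large A Short Proof of the Limiting Spectral Law for\\
Products of Rectangular Complex Gaussian Matrices}

\vspace{20pt}

{\small
\noindent{\bf Abstract.} Consider a product of $m$ independent rectangular
matrices with i.i.d.\ standard complex Gaussian entries. Suppose that the
product is $n\times n$ and that no factor has a dimension smaller than $n$.
Qi and Zhao described the almost sure limits of the empirical distribution of
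the rescaled eigenvalues when $m$ depends arbitrarily on $n$. We give a short
proof of their theorems, using nothing from random matrix theory except the
known joint density of the eigenvalues. The main step is a telescoping
inequality that comes from the ratio of two consecutive moments of the weight.
It yields a finite-$n$ estimate for the number of eigenvalues in a sector,
with constants independent of the number and the shapes of the factors.

\vspace{10pt}

\noindent{\bf Keywords:} Empirical spectral distribution, Product of
rectangular matrices, Determinantal point process, Size bias

\vspace{10pt}

\noindent{\bf AMS 2020 Subject Classification:} 60B20, 15B52, 60G55
}

\section{Introduction}\label{intro}

The spectral theory of non-Hermitian random matrices goes back to
Ginibre~\cite{Ginibre}, who computed the joint density of the eigenvalues of a
square complex Gaussian matrix. After scaling, these eigenvalues spread
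uniformly over the unit disk. Tao and Vu~\cite{TaoVu} proved this circular law
for all i.i.d.\ entries with mean zero and variance one. For products of a
fixed number of square matrices, the limit is a power of the circular law; see
G\"otze and Tikhomirov~\cite{GT} and O'Rourke and Soshnikov~\cite{OS}.

Products of rectangular Gaussian matrices were studied by Burda {\it et
al.}~\cite{Burda}. Adhikari {\it et al.}~\cite{ARRS} found the joint density
of their eigenvalues and the limit of the expected empirical distribution for
a fixed number $m$ of factors. Zeng~\cite{Zeng} treated the empirical
distribution itself, again for fixed $m$. Jiang and Qi~\cite{JQ} let $m$ vary
with the dimension when the factors are square. Qi and Zhao~\cite{QZ} then
settled the rectangular case with arbitrary $m$ and classified the limits.

The proof in \cite{QZ} has several stages. A theorem of \cite{JQ}, which rests
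on a fourth moment inequality for determinantal processes, reduces the problem
to the moduli of the eigenvalues. These are represented through independent
products of Gamma variables. A weak law for the logarithms of the products is
derived from an expansion of the digamma function. This law is then combined
with a stochastic ordering of the products, separately for each of three types
of limits.

In this paper, we replace these stages by two short lemmas. The first shows by
a telescoping sum that an explicit disk contains on average $x$ eigenvalues,
up to an error of $3\sqrt n$, for each $x\in(0,n]$. The second is a standard
Chernoff bound, which we prove directly from the density. Neither lemma
involves the normalization of the eigenvalues or the form of the limit, so the
three types are covered at once. We also shorten the classification of the
limits to one compactness argument.

Several ideas come from earlier work. The radial laws in Lemma~\ref{mean} are
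those of Kostlan~\cite{Kostlan}; they appear as successive size-biased laws in
Hough {\it et al.}~\cite[Theorem 26]{HKPV}. Arratia and Baxendale~\cite{AB}
obtained one-step tail inequalities from size biasing in the setting of
bounded couplings. Lemma~\ref{conc} is not new, as it follows from
\cite[Theorem 7]{HKPV}. Meckes and Meckes~\cite{MM} combined such a bound with
estimates of mean counts for one Ginibre matrix. Jalowy~\cite{Jalowy} did so
for a fixed number of square factors, estimating the mean sharply by a saddle
point analysis. Our contribution is the elementary estimate of
Lemma~\ref{mean}, uniform over all the products considered here, and the short
route it gives to the theorems of \cite{QZ}.

Section~\ref{main} states the results, and Section~\ref{proofs} contains the
proofs.

\section{Main Results}\label{main}

Let $n_1,\dots,n_{m+1}$ be positive integers with
$n_1=n_{m+1}=n=\min_r n_r$, and put $l_r=n_r-n$. Let
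$\mathbf X_1,\dots,\mathbf X_m$ be independent, where $\mathbf X_r$ is an
$n_r\times n_{r+1}$ matrix whose entries are i.i.d.\ with density
$\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. Write $\bz_1,\dots,\bz_n$ for the
eigenvalues of $\mathbf X_1\cdots\mathbf X_m$ in random order, and
$\Theta_j=\arg\bz_j\in[0,2\pi)$. Both $m=m_n$ and the $n_r$ may depend on $n$
in any way. The products for different $n$ are defined on one probability
space, with arbitrary dependence.

As in \cite{QZ}, the starting point is Theorem~2 of Adhikari {\it et
al.}~\cite{ARRS}. Let $w$ be the law of $\xi_1\cdots\xi_m$, where the $\xi_r$
are independent and $\xi_r$ has density $|z|^{2l_r}e^{-|z|^2}/(\pi\,l_r!)$ on
$\mathbb C$. That theorem says that $(\bz_1,\dots,\bz_n)$ has the law
\begin{equation}\label{model}
C\prod_{1\le j<k\le n}|z_j-z_k|^2\prod_{j=1}^n w(dz_j),
\end{equation}
with a normalizing constant $C$.

Define the polynomial
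\[
Q(x)=\prod_{r=1}^{m}(x+l_r).
\]
Given $\gamma_n>0$, the scaling function and the distribution function used in
\cite{QZ} can be written as
\begin{equation}\label{hF}
h_n(t)=\Big(\frac{t^2}{Q(n)}\Big)^{1/\gamma_n},\quad t\ge0,
\qquad
F_n(x)=\Big(\frac{Q(nx)}{Q(n)}\Big)^{1/\gamma_n},\quad 0\le x\le1.
\end{equation}
Since $l_1=0$, $F_n$ increases continuously and strictly from $0$ to $1$ on
$[0,1]$. We set it equal to $0$ on the left of this interval and to $1$ on the
right. The empirical measures of interest are
\[
\mu_n=\frac1n\sum_{j=1}^n\delta_{(\Theta_j,\,h_n(|\bz_j|))},
\qquad
\hat\mu_n=\frac1n\sum_{j=1}^n\delta_{h_n(|\bz_j|)e^{i\Theta_j}}.
\]

We use the following notation.

\noindent$\bullet$ $I(\cdot)$ is an indicator, $\Unif$ denotes a uniform law,
and $\rightsquigarrow$ means weak convergence with probability one.

\noindent$\bullet$ For the distribution function $F$ of a law on $[0,1]$, put
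$F^*(y)=\inf\{x:F(x)>y\}$ for $0\le y<1$, $F^*(y)=0$ for $y<0$, and $F^*(y)=1$
for $y\ge1$. This is again a distribution function. On $[0,1]$, $F_n^*$ is the
ordinary inverse of $F_n$.

\noindent$\bullet$ For $k\ge1$, put
$c_k(n)=\gamma_n^{-1}\sum_{r=1}^{m_n}(n/n_r)^k$. This is non-increasing in $k$.

\vspace{6pt}

The next four theorems are Theorems 2.1--2.4 of Qi and Zhao~\cite{QZ}.

\begin{theorem}\label{typeI}
Suppose that
\begin{equation}\label{condI}
c_k=\lim_{n\to\infty}c_k(n)\ \mbox{ exists for every }k\ge1,
\quad\mbox{and}\quad 0<c_1<\infty.
\end{equation}
Let
\begin{equation}\label{rep}
F(x)=\exp\Big(-\sum_{k=1}^\infty\frac{c_k}{k}(1-x)^k\Big),\qquad 0<x\le1,
\end{equation}
and $F(0)=F(0+)$. Then $F^*$ has the density $f^*(y)=1/F'(F^*(y))$ on
$(F(0),1)$, and $\hat\mu_n\rightsquigarrow\mu$, where $\mu$ has the density
\[
\frac{f^*(|z|)}{2\pi|z|}\,I\big(F(0)<|z|<1\big).
\]
\end{theorem}

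\begin{theorem}\label{typeII}
If $c_1(n)\to0$, then $\hat\mu_n\rightsquigarrow\Unif(|z|=1)$.
\end{theorem}

Both are special cases of a general limit theorem, once the possible limits of
$F_n$ have been identified.

\begin{theorem}\label{general}
Suppose that $F_n$ converges weakly to a distribution function $F$, and let
$\nu$ be the law with distribution function $F^*$. Then
$\mu_n\rightsquigarrow\Unif[0,2\pi)\otimes\nu$.
\end{theorem}

\begin{theorem}\label{type}
Every weak limit $F$ of $F_n$ has one of the following forms.
\begin{description}
\item[Type I.] $F$ is continuous on $[0,1]$, analytic with $F'>0$ on $(0,1)$,
and $F(1)=1$.
\item[Type II.] $F(x)=I(x\ge0)$.
\item[Type III.] $F(x)=I(x\ge1)$.
\end{description}
The sequence $F_n$ has a weak limit of Type I if and only if \eqref{condI}
holds, and the limit is then given by \eqref{rep}. It has a weak limit of Type
II if and only if $c_1(n)\to0$, and of Type III if and only if
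$c_1(n)\to\infty$.
\end{theorem}

We deduce Theorem~\ref{general} from the following inequality, which requires
no convergence assumption.

\begin{theorem}\label{finite}
For all $n$, $m$, $n_2,\dots,n_m\ge n$ and $\gamma_n>0$, and all
$\theta\in[0,2\pi]$, $y>0$ and $\varepsilon\in(0,1]$,
\[
\PP\Big(\Big|\mu_n\big([0,\theta]\times[0,y]\big)
-\frac{\theta}{2\pi}F_n^*(y)\Big|\ge\varepsilon+\frac3{\sqrt n}\Big)
\le2e^{-n\varepsilon^2/4}.
\]
\end{theorem}

\begin{rem}
The term $3/\sqrt n$ bounds the error in the mean, and no bound of smaller
order holds for all products. For $m=1$, $\theta=2\pi$ and $y=1$, this error is
$e^{-n}n^n/n!\sim(2\pi n)^{-1/2}$; see the proof of Proposition~14 in
\cite{MM}. For a fixed number of square factors, Theorem~3 of \cite{Jalowy}
gives the more precise order $(nm)^{-1/2}$.
\end{rem}

\begin{exm}
If all factors are square and $\gamma_n=m_n$, then $F_n(x)=x$ on $[0,1]$.
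Theorem~\ref{finite} is then a quantitative form of Theorem~2 in \cite{JQ},
valid for every $m_n$.
\end{exm}

\section{Proofs}\label{proofs}

The measure $w$ is rotation invariant and has no atom at $0$. By the
independence of the $\xi_r$, its moments satisfy
\[
M_k:=\int|z|^{2k}\,w(dz)=\prod_{r=1}^m\frac{(l_r+k)!}{l_r!},
\qquad M_k=Q(k)M_{k-1}\quad(k\ge1).
\]
Hence the probability measures $\rho_k(dz)=|z|^{2k}w(dz)/M_k$, $k\ge0$, obey
\begin{equation}\label{bias}
Q(k)\,\rho_k(dz)=|z|^2\rho_{k-1}(dz),\qquad k\ge1.
\end{equation}

\begin{lemma}\label{mean}
Let $0<x\le n$ and $p_k=\rho_k\{z:|z|^2\le Q(x)\}$. Then
\[
\Big|\sum_{k=0}^{n-1}p_k-x\Big|\le3\sqrt n.
\]
\end{lemma}

\noindent{\it Proof.} Integrating \eqref{bias} over the disk $|z|^2\le Q(x)$
and over its complement gives, for $k\ge1$,
\[
Q(k)\,p_k\le Q(x)\,p_{k-1},\qquad Q(k)(1-p_k)\ge Q(x)(1-p_{k-1}).
\]
Since $l_1=0$, the function $Q(t)/t$ is non-decreasing on $(0,\infty)$. So
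$kp_k\le xp_{k-1}$ when $k\ge x$, and $k(1-p_k)\ge x(1-p_{k-1})$ when
$1\le k\le x$. The latter also holds for $k=0$ if we set $p_{-1}=1$. In terms
of $d_k=p_{k-1}-p_k$, these inequalities read
\[
(k-x)\,p_k\le x\,d_k\quad(k\ge x),\qquad
(x-k)(1-p_k)\le x\,d_k\quad(0\le k\le x).
\]
In particular, every $d_k$ is nonnegative. Use the first inequality for
$k\ge x+\sqrt n$, the second for $k\le x-\sqrt n$, and $0\le p_k\le1$
otherwise. As $x\le n$, we get for all $k\ge0$
\[
I(k\le x-\sqrt n)-\sqrt n\,d_k\ \le\ p_k\ \le\ I(k<x+\sqrt n)+\sqrt n\,d_k.
\]
Now sum over $0\le k\le n-1$. The $d_k$ telescope to $1-p_{n-1}\le1$, so
$x-2\sqrt n\le\sum_{k=0}^{n-1}p_k\le x+2\sqrt n+1$. \done

\begin{lemma}\label{conc}
For a Borel set $A\subset\mathbb C$, let $N=\#\{j:\bz_j\in A\}$ and
$\tau=\sum_{k=0}^{n-1}\rho_k(A)$. Then
$\PP(|N-\tau|\ge n\varepsilon)\le2e^{-n\varepsilon^2/4}$ for
$0<\varepsilon\le1$.
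\end{lemma}

\noindent{\it Proof.} By rotation invariance, the functions
$\varphi_k(z)=z^k/\sqrt{M_k}$, $0\le k\le n-1$, are orthonormal in $L^2(w)$.
The Vandermonde factor in \eqref{model} is a constant multiple of
$|\det(\varphi_k(z_j))|^2$. For bounded measurable $g\ge0$, let $B_g$ be the
positive semidefinite $n\times n$ matrix with entries
$\int g\,\varphi_k\overline{\varphi_l}\,dw$. Expanding the determinant and its
conjugate and integrating term by term gives Andr\'eief's identity
\[
\int|\det(\varphi_k(z_j))|^2\prod_{j=1}^ng(z_j)\,w(dz_j)=n!\,\det B_g.
\]
For $g=1$ the matrix $B_g$ is the identity, which fixes the normalization.
Therefore
\[
\EE\prod_{j=1}^ng(\bz_j)=\det B_g\le\exp(\tr B_g-n),
\]
where we applied $\lambda\le e^{\lambda-1}$ to each eigenvalue of $B_g$. Take
$g=e^s$ on $A$ and $g=1$ elsewhere, so that $\tr B_g-n=(e^s-1)\tau$. For
$|s|\le1$ this gives
\[
\EE\,e^{s(N-\tau)}\le e^{(e^s-1-s)\tau}\le e^{ns^2}.
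\]
Markov's inequality with $s=\pm\varepsilon/2$ finishes the proof. \done

\noindent{\it Proof of Theorem~\ref{finite}.} Apply Lemma~\ref{conc} to
$A=\{z:\arg z\le\theta,\ h_n(|z|)\le y\}$. Then
$N=n\mu_n([0,\theta]\times[0,y])$, and rotation invariance gives
\[
\tau=\frac{\theta}{2\pi}S(y),\qquad
S(y):=\sum_{k=0}^{n-1}\rho_k\{z:h_n(|z|)\le y\}.
\]
It remains to check that $|S(y)-nF_n^*(y)|\le3\sqrt n$. For $0<y\le1$, put
$x=nF_n^*(y)\in(0,n]$. By \eqref{hF}, $h_n(|z|)\le y$ is equivalent to
$|z|^2\le Q(x)$, so this is Lemma~\ref{mean}. For $y>1$ we have $F_n^*(y)=1$
and $n-3\sqrt n\le S(1)\le S(y)\le n$. \done

\noindent{\it Proof of Theorem~\ref{type}.} We have
$Q(nx)/Q(n)=\prod_r\big(1-\frac{n}{n_r}(1-x)\big)$, so the logarithmic series
gives
\begin{equation}\label{series}
-\ln F_n(x)=\sum_{k=1}^\infty\frac{c_k(n)}{k}(1-x)^k,\qquad 0<x\le1,
\end{equation}
with $0\le c_k(n)\le c_1(n)$. Under \eqref{condI}, dominated convergence shows
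that $F_n$ tends to the function \eqref{rep} on $(0,1]$. The power series in
\eqref{rep} has radius of convergence at least $1$, and $F'\ge c_1F>0$ on
$(0,1)$. So the weak limit exists and is of Type I. If $c_1(n)\to0$, dominated
convergence gives $F_n\to1$ on $(0,1]$, which is Type II. If
$c_1(n)\to\infty$, the first term of \eqref{series} forces $F_n\to0$ on
$(0,1)$, which is Type III.

Conversely, let $F_n$ converge weakly to $F$. The vectors $(c_k(n))_{k\ge1}$
lie in the compact metrizable space $[0,\infty]^{\mathbb N}$. Let
$(c_k)_{k\ge1}$ be any limit point. By the first paragraph, applied along a
subsequence, $F$ is of Type I, II or III according as $0<c_1<\infty$, $c_1=0$
or $c_1=\infty$, and \eqref{rep} holds in the first case. The three types
exclude one another. Thus Type II forces $c_1(n)\to0$, and Type III forces
$c_1(n)\to\infty$. For Type I, the coefficients in \eqref{rep} are determined
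by $F$. There is then only one limit point, and \eqref{condI} follows. \done

\noindent{\it Proof of Theorem~\ref{general}.} We first recall why
$F_n^*(y)\to F^*(y)$ at each continuity point $y>0$ of $F^*$. For $y\ge1$ both
sides equal $1$. Let $y<1$, and let $x$ be a continuity point of $F$. If
$x>F^*(y)$, then $F(x)>y$, so $F_n^*(y)\le x$ for large $n$. If $x<F^*(y)$,
then $x<F^*(y')$ for some $y'\in(0,y)$, so $F(x)\le y'<y$ and $F_n^*(y)\ge x$
for large $n$. Such points $x$ are dense, and the claim follows.

Theorem~\ref{finite} with $\varepsilon=n^{-1/4}$ and the Borel--Cantelli lemma
now give
\[
\mu_n\big([0,\theta]\times[0,y]\big)\to\frac{\theta}{2\pi}F^*(y)
\quad\mbox{almost surely}
\]
for each $\theta\in[0,2\pi]$ and each continuity point $y>0$ of $F^*$. With
probability one, this holds simultaneously for all rational $\theta/(2\pi)$ in
$[0,1]$ and all $y$ in a countable dense set of continuity points. Convergence
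of distribution functions on such a grid implies weak convergence. \done

\noindent{\it Proof of Theorems~\ref{typeI} and \ref{typeII}.} The measure
$\hat\mu_n$ is the image of $\mu_n$ under the continuous map
$(\theta,t)\mapsto te^{i\theta}$. By Theorems~\ref{type} and \ref{general}, it
converges weakly, with probability one, to the law of $Re^{i\Theta}$. Here
$\Theta$ is uniform on $[0,2\pi)$, and $R$ is independent of $\Theta$ with
distribution function $F^*$.

Under \eqref{condI}, $F$ is a continuous increasing bijection from $[0,1]$
onto $[F(0),1]$, with $F'>0$ on $(0,1)$. Its inverse $F^*$ is therefore
continuous, with continuous derivative $f^*=1/F'(F^*)$ on $(F(0),1)$. So $R$
has the density $f^*$, and polar coordinates give Theorem~\ref{typeI}. If
$c_1(n)\to0$, then $F^*(y)=I(y\ge1)$ and $R=1$, which is
Theorem~\ref{typeII}. \done

\end{document}
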